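# On the exact efficiency bound for scale estimators based on the empirical distribution of first differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local M-estimators of the scale function of Boente, Ruiz and Zamar (2010) use the data only through a weighted empirical distribution of consecutive differences. For errors with a positive $C^1$ density and finite Fisher information for location and scale, we determine the asymptotic information in the unordered differences. For weights that are constant over long stretches, this gives a sharp local minimax bound for all measurable functionals of that distribution. The best efficiency is $2/3$ for normal errors and $2(1-\log 2)$ for Cauchy errors. We also obtain two results on higher orders. If normal errors of constant scale contain a fraction $\epsilon$ of infinitely large outliers, first differences are optimal among all difference sequences exactly when $\epsilon\ge 0.1607\ldots$. For Cauchy errors, the efficiency of M-estimators with an even score and a single difference sequence is bounded away from one, uniformly in the order.

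*Keywords:* Difference sequences; Fisher information; Heteroscedasticity; Local M-estimators; Robust estimation

## 1. Introduction

Suppose that we observe
$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad 1\le i\le n,\tag{1}$$
at fixed points $0\le x_1<\dots<x_n\le1$. The functions $g$ and $\sigma$ are unknown, and the $U_i$ are i.i.d. with distribution $G$. The differences $D_i=Y_{i+1}-Y_i$ nearly eliminate $g$, so they can be used to estimate $\sigma$ without fitting the regression. Rice (1984) averaged their squares, Brown and Levine (2007) studied local averages, and Ghement et al. (2008) replaced the square by a bounded score.

Boente et al. (2010) introduced local M-estimators of $\sigma(x)$ and proved their asymptotic normality without moment conditions. They presented these estimators as functionals of
$$F_n(y)=\sum_{i=1}^{n-1}w_{n,i}(x)\,I_{(-\infty,y]}(D_i).$$
We ask how much could be gained by using any other functional of $F_n$.

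Earlier efficiency results concern particular families. Hall et al. (1990) showed that the best average of squared differences of order $r$ has normal efficiency $2r/(2r+1)$. Karl (2026) analysed the mean absolute difference, and Cunen and Hjort (2026) optimized over quantiles of the absolute differences. Closest to our question, Smiga et al. (2023) computed the information in the empirical distribution of a finite-valued stationary process by treating the frequencies as Gaussian.

For continuous observations, the Gaussian limit of the empirical process can give the wrong answer. Take a normal sample and keep only two unordered lists, the differences at lag one and those at lag two. A Hermite expansion shows that sums of functions of single entries have efficiency at most $4/5$. However, almost surely, a sum $D_i+D_j$ belongs to the second list only when $|i-j|=1$. The lists therefore determine the order of the $D_i$ up to reversal, and hence the sample variance, which is efficient.

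We prove that, under a standard regularity condition on $G$, the lag-one list alone holds no such hidden information. Its information is asymptotically that of the best M-estimating equation. The proof combines a martingale decomposition in the style of Gordin (1969) with a zero–one law of the type of Hewitt and Savage (1955). The guiding idea, that only conserved additive quantities survive in the limit, is that of the Boltzmann–Gibbs principle for particle systems (Brox and Rost, 1984).

Boente et al. (2010) kept to first differences because an outlier spoils more differences when the order is higher. For infinitely large outliers, we find the exact contamination level at which this choice also becomes the most efficient one.

Section 2 defines the bound and evaluates it in two examples. Section 3 contains the main results, Section 4 treats higher orders, and Section 5 gives some final comments. The theorems are proved in the Appendix.

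## 2. The estimators and the efficiency bound

Fix $x$ and write $w_i=w_{n,i}(x)$ and $c_n=\sum_i w_i^2$. Let $\chi$ be even and nondecreasing on $[0,\infty)$. With its consistency constant absorbed into $\chi$, the local M-estimator is
$$\widehat\sigma_\chi=\inf\Big\{y>0:\sum_i w_i\,\chi(D_i/y)\le b\Big\},\qquad b=E\chi(U_2-U_1).\tag{2}$$
We treat $G$ as known, which can only strengthen a lower bound. In this section and the next we assume the following.

**A1.** $G$ has a positive, continuously differentiable density $f$, and $\int(1+u^2)f'(u)^2/f(u)\,du<\infty$.

Let $s(u)=-1-uf'(u)/f(u)$ be the score for $\log\sigma$, and let $I=Es^2(U_1)$. For even $\chi$ with $E\chi^2(U_2-U_1)<\infty$, put
$$L(\chi)=E\big[\chi(U_2-U_1)\{s(U_1)+s(U_2)\}\big],$$
$$V(\chi)=\operatorname{Var}\chi(U_2-U_1)+2\operatorname{Cov}\big(\chi(U_2-U_1),\chi(U_3-U_2)\big).$$
Since $\chi$ is even, the covariance equals $\operatorname{Var}E[\chi(U_2-U_1)\mid U_2]$. Both $L$ and $V$ are continuous in $L^2$. For bounded $\chi$, $L(\chi)$ is the derivative of $E\chi(e^\theta(U_2-U_1))$ at $\theta=0$. Define
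$$J=\sup_\chi\ L(\chi)^2/V(\chi),\tag{3}$$
where the supremum runs over all such nonconstant $\chi$, monotone or not.

*Some examples.*

(i) Let $G$ be standard normal. Expand $\chi(\sqrt2z)=\sum_k\gamma_kH_k(z)$ in orthonormal Hermite polynomials. Only even $k$ occur, $L=\sqrt2\gamma_2$, and $V=\sum_{k\ge2}\gamma_k^2(1+2^{1-k})$. Hence $J=4/3$ and $J/I=2/3$. The supremum is reached by Rice's score.

(ii) Let $G$ be standard Cauchy, so that $I=1/2$. For $t\ge0$, put $e_t(u)=e^t\cos(tu)-1$. Then
$$Ee_t(U_1)=0,\qquad E[e_t(U_1)e_{t'}(U_1)]=\int_0^{\min(t,t')}e^{2y}dy.$$
By uniqueness of Fourier transforms, the $e_t$ span a dense subspace of the even centered functions in $L^2(G)$. Thus
$$e_t\longmapsto I_{[0,t]}\tag{4}$$
extends to an isometry of that space onto $L^2(\mathbb R_+,e^{2y}dy)$.

The variable $(U_2-U_1)/2$ is standard Cauchy. If $\chi(2\,\cdot)=e_t$, then $L=-t$ and $E[\chi(U_2-U_1)\mid U_2]=e_{t/2}(U_2)$. By linearity and continuity, if $\chi(2\,\cdot)$ corresponds to $A$ under (4), then
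$$L=-\int_0^\infty A(y)\,dy,\qquad V=\int_0^\infty A(y)^2(e^{2y}+e^y)\,dy.$$
The Cauchy–Schwarz inequality and its equality case give
$$J=\int_0^\infty\frac{dy}{e^{2y}+e^y}=1-\log2,\qquad J/I=0.6137\ldots$$

## 3. Asymptotic lower bound for functionals of the first differences

We begin with constant scale.

**Theorem 3.1.** *Assume* **A1**, *and let $Y_i=e^\theta U_i$ for $0\le i\le N$. Let $\mathcal I_N$ be the Fisher information about $\theta$ in $Y_0$ together with the order statistics of the $N$ consecutive differences. Then*
$$\lim_{N\to\infty}\mathcal I_N/N=J.$$
*The limit is the same if $Y_0$ is omitted.*

For model (1), we center the estimators at $\theta_n=\sum_iw_i\log\sigma(x_i)$. The remainder $\theta_n-\log\sigma(x)$ is the usual smoothing bias. The functions $g$ and $\sigma$ may depend on $n$. Put
$$\eta_i=\log\sigma(x_i)-\theta_n,\qquad \delta_i=|\eta_{i+1}-\eta_i|+e^{-\theta_n}|g(x_{i+1})-g(x_i)|.$$
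We need two more assumptions.

**A2.** The weights are nonnegative and sum to one. With $w_0=w_n=0$,
$$\sum_{i:\,w_i\ne w_{i+1}}(w_i^2+w_{i+1}^2)=o(c_n).$$

**A3.** $\max_{i:w_i>0}(|\eta_i|+\delta_i)\to0$ and $\sum_iw_i(\eta_i^2+\delta_i)=o(c_n^{1/2})$.

**Remark 3.1.** Assumption **A2** covers uniform weights on a window containing a growing number of points. It also covers kernel weights averaged over bins whose numbers of points tend to infinity. Some restriction of this kind is needed, because pairwise distinct weights allow the order of the differences to be read from $F_n$. It follows from **A2** that
$$\max_iw_i=o(c_n^{1/2}),\qquad c_n\to0,\qquad \sum_i(w_{i+1}-w_i)^2=o(c_n).\tag{5}$$
Given **A2**, assumption **A3** holds if $g$ and $\log\sigma$ are fixed Lipschitz functions, the design gaps are $O(1/n)$, and the weights vanish for $|x_i-x|>h_n$, where $h_n^2=o(c_n^{1/2})$.

Let $P_{n,t}$ denote model (1) with $g=0$ and $\log\sigma(x_i)=t\,c_n^{-1/2}w_i$. By (5), these models satisfy **A3**. A *loss* will mean a bounded, continuous, even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$. Below, $Z$ is standard normal and $\mathcal T$ ranges over the finite subsets of $\mathbb R$.

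**Theorem 3.2.** *Assume* **A1** *and* **A2**.

(a) *For every sequence of measurable functionals $T_n=T_n(F_n)$ and every loss $\ell$,*
$$\sup_{\mathcal T}\liminf_{n\to\infty}\max_{t\in\mathcal T}E_{n,t}\,\ell\big(c_n^{-1/2}(T_n-\theta_n)\big)\ge E\ell(Z/\sqrt J).$$

(b) *For every $v>1/J$ there are bounded, even, $C^2$ scores $\chi_1,\chi_2$, nondecreasing on $[0,\infty)$, and constants $\lambda\in\mathbb R$ and $v'<v$ such that, whenever* **A3** *holds,*
$$c_n^{-1/2}\big(\lambda\log\widehat\sigma_{\chi_1}+(1-\lambda)\log\widehat\sigma_{\chi_2}-\theta_n\big)\xrightarrow{\mathcal D}N(0,v').$$

**Remark 3.2.** Part (a) requires no continuity or equivariance, and the functional may change with $n$. In particular, if $c_n^{-1/2}(T_n-\theta_n)$ tends to $N(0,v)$ under every $P_{n,t}$, then $v\ge1/J$. By part (b), combining two estimators of the form (2) already comes arbitrarily close to this bound.

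## 4. Differences of higher order

Let $d=(d_0,\dots,d_r)$ satisfy $\sum d_k=0$, $\sum d_k^2=1$ and $d_0d_r\ne0$. Set $d_k=0$ for other $k$, and now let $D_i=\sum_kd_kY_{i+k}$. In this section $g=0$ and $\sigma=e^\theta$ is constant. Write
$$\mathcal A=\{k:d_k\ne0\},\qquad \rho_l=\sum_kd_kd_{k+l},\qquad o_l=|\mathcal A\cap(\mathcal A+l)|.$$

We first consider an idealized model of very distant outliers. Independently, each error is standard normal with probability $q=1-\epsilon$ and is an outlier with probability $\epsilon\in(0,1)$. A difference is recorded as $\infty$ if it gives a nonzero coefficient to an outlier. Put
$$v_\epsilon(d)=\frac12\sum_{l\in\mathbb Z}\rho_l^2\,q^{-o_l}.$$

**Theorem 4.1.** *Consider the model just described.*

(a) *For every $d$, every sequence of measurable symmetric functions $T_N$ of $D_1,\dots,D_N$, and every loss $\ell$,*
$$\sup_{\mathcal T}\liminf_{N\to\infty}\max_{t\in\mathcal T}E_{\theta=t/\sqrt N}\,\ell\big(\sqrt N(T_N-\theta)\big)\ge E\ell\big(Z\sqrt{v_\epsilon(d)}\big).$$
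*Equality holds for half the logarithm of the average of the finite $D_i^2$.*

(b) *First differences minimize $v_\epsilon(d)$ over all sequences of all orders if and only if $q^3+2q^2\le2$, that is, $\epsilon\ge0.1607\ldots$*

For uncontaminated normal errors, increasing the order brings the efficiency arbitrarily close to one (Hall et al., 1990). This fails for M-estimators under Cauchy errors. At $\theta=0$, define
$$L_d(\chi)=E\Big[\chi(D_1)\sum_{k=0}^rs(U_{1+k})\Big],\qquad V_d(\chi)=\lim_{N\to\infty}\frac1N\operatorname{Var}\sum_{i=1}^N\chi(D_i).$$
The efficiency of the estimating equation with score $\chi$ is $L_d^2/(IV_d)$.

**Theorem 4.2.** *Let $G$ be standard Cauchy. For every difference sequence $d$ and every even $\chi$ with $E\chi^2(D_1)<\infty$,*
$$L_d(\chi)^2\le0.97\,I\,V_d(\chi).$$

## 5. Concluding remarks

Under **A1** and **A2**, reducing the data to $F_n$ loses exactly a fraction $1-J/I$ of the information, asymptotically. Recovering it requires more of the data, for instance differences at many lags, as in Tong and Wang (2005).

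Two questions remain open. First, the proof of Theorem 3.1 interchanges adjacent differences by altering a single observation. This is not possible for a general difference sequence, and we have not proved the corresponding theorem under **A1** for higher orders. Accordingly, Theorem 4.2 covers only M-estimating equations. Second, its constant $0.97$ is not sharp. We do not know whether any sequence exceeds the Cauchy efficiency $2(1-\log2)$ of first differences.

## Appendix

We use two standard facts about differentiability in quadratic mean (DQM). The scale families below are DQM by Lemma 7.6 of van der Vaart (1998).

(F1) If a family is DQM with score $S$, the laws of a statistic $T$ form a DQM family with score $E[S\mid T]$ (Le Cam and Yang, 1988).

(F2) Take independent observations from a family that is DQM at zero with information $\iota$, at parameters $ta_{n,j}$, where $\max_j|a_{n,j}|\to0$ and $\sum_ja_{n,j}^2\to a$. The experiments indexed by $t$ are locally asymptotically normal (LAN) with information $a\iota$. In any LAN sequence with information $\Lambda>0$, all statistics $T_n$ and losses $\ell$ satisfy
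$$\sup_{\mathcal T}\liminf_n\max_{t\in\mathcal T}E_t\ell(T_n-t)\ge E\ell(Z/\sqrt\Lambda)$$
(van der Vaart and Wellner, 1996, Theorem 3.11.5).

Extend the errors to an i.i.d. sequence indexed by $\mathbb Z$. Let $\tau_j$ replace $U_j$ by $U_{j-1}+U_{j+1}-U_j$. This interchanges the two differences that involve $U_j$. It preserves Lebesgue measure in the coordinates concerned, and it preserves null sets because $f>0$. Hence the functions that are almost surely invariant under $\tau_j$ form a closed, and therefore weakly closed, subspace of $L^2$. Integrating out coordinates other than $j-1,j,j+1$ preserves this invariance.

**Lemma A.1.** *Assume* **A1**. *If a measurable function $F(U_0,U_1,\dots)$ is invariant under every $\tau_j$, $j\ge1$, then it is almost surely a function of $U_0$.*

**Proof.** We may assume $|F|\le1$. Fix $k\ge2$. Describe the block $(U_j,\dots,U_{j+k})$ by $B_j=(u_j,t_j,v_j)$, where $u_j=U_j$, $t_j=U_{j+k}-U_j$, and $v_j$ lists the first $k-1$ differences of the block. This change of variables has unit Jacobian, and $B_j$ has a positive continuous density $p$.

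Take $\alpha\in C_c(\mathbb R^2)$. Take also continuous, compactly supported probability densities $\varphi,\tilde\varphi$ on $\mathbb R^{k-1}$ and $\zeta$ on $\mathbb R$. Let $K_\delta$ be the uniform density on $[-\delta,\delta]$, with $\delta\le1$. For $j>k$, put
$$W_j(\varphi,\tilde\varphi)=\frac{\alpha(u_0,t_0)\,\varphi(v_0)\,\zeta(u_j)\,K_\delta(t_j-t_0)\,\tilde\varphi(v_j)}{p(B_0)\,p(B_j)}.$$

Exchange the $k$ differences of block $0$ with those of block $j$, keeping $U_0$ fixed. This map is a product of maps $\tau_i$ with $1\le i<j+k$, so it preserves $F$ and Lebesgue measure. With $\Delta=t_j-t_0$, it acts by
$$B_0\mapsto(u_0,t_j,v_j),\qquad B_j\mapsto(u_j+\Delta,t_0,v_0),\qquad U_i\mapsto U_i+\Delta\quad(k<i<j).$$
Thus $E[FW_j(\varphi,\tilde\varphi)]$ is the Lebesgue integral of $E[F\mid U_0,\dots,U_{j+k}]$ against
$$\alpha(u_0,t_j)\,\varphi(v_j)\,\zeta(u_j+\Delta)\,K_\delta(\Delta)\,\tilde\varphi(v_0)\prod_{k<i<j}f(U_i+\Delta).$$

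By **A1**, $\|\sqrt{f(\cdot+\Delta)}-\sqrt f\|_2\le C|\Delta|$. Squared Hellinger distance is subadditive over products, so deleting $\Delta$ from the last product changes the integral by at most $C\delta\sqrt j$. Next replace $\alpha(u_0,t_j)\zeta(u_j+\Delta)$ by $\alpha(u_0,t_0)\zeta(u_j)$. By uniform continuity and compactness of the supports, this changes the integral by $o(1)$ as $\delta\to0$, uniformly in $j$. The resulting integral is $E[FW_j(\tilde\varphi,\varphi)]$. Therefore
$$\big|E[FW_j(\varphi,\tilde\varphi)]-E[FW_j(\tilde\varphi,\varphi)]\big|\le C\delta\sqrt j+o(1).\tag{A.1}$$

Average over $j=k+1,2(k+1),\dots,M(k+1)$, where $M=\lceil\delta^{-3/2}\rceil$. These blocks are disjoint. Given $B_0$, the variables $W_j(\varphi,\tilde\varphi)$ are i.i.d. with mean $\alpha(u_0,t_0)\varphi(v_0)/p(B_0)$. Their variance is at most $C/\delta$, because $p$ is bounded below on compact sets. Since $M\delta\to\infty$, their average converges in $L^2$ to that mean. Since $M\delta^2\to0$, the right side of (A.1) tends to zero uniformly over these $j$. With $F_k=E[F\mid B_0]$, we obtain
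$$\int F_k(u,t,v)\,\alpha(u,t)\{\varphi(v)-\tilde\varphi(v)\}\,du\,dt\,dv=0.$$
The test functions are arbitrary, so $F_k$ depends only on $(U_0,U_k)$. Hence $E[F\mid U_0,\dots,U_{k-1}]$ depends only on $U_0$. Martingale convergence completes the proof. □

**Proof of Theorem 3.1.** By equivariance, take $\theta=0$. Let $S=\sum_{i=0}^Ns(U_i)$, and let $h_N$ be its conditional expectation given $U_0$ and the order statistics of the differences. By (F1),
$$\mathcal I_N=Eh_N^2=E[h_NS]\le(N+1)I.$$

The statistic $\sum_{i=1}^N\chi(U_i-U_{i-1})$ is a function of the order statistics. It has covariance $NL(\chi)$ with $S$ and variance $NV(\chi)+O(1)$. The Cauchy–Schwarz inequality gives $\liminf\mathcal I_N/N\ge J$, with or without $Y_0$. It remains to show that $\iota=\limsup\mathcal I_N/N\le J$.

*Step 1: a limiting martingale increment.* Let $\mathcal F_i$ be generated by the $U_j$ with $j\le i$. For $0\le i\le N$, put
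$$m_{N,i}=E[h_N\mid\mathcal F_i]-E[h_N\mid\mathcal F_{i-1}].$$
Then
$$\sum_iEm_{N,i}^2=\mathcal I_N=\sum_iE[m_{N,i}\,s(U_i)].$$
Shift the indices in $m_{N,i}$ by $-i$, so that it becomes a function of $U_{-i},\dots,U_0$. Let $\bar m_N$ be the average of these $N+1$ shifted variables. By convexity,
$$E\bar m_N^2\le\mathcal I_N/(N+1)=E[\bar m_N\,s(U_0)].$$
Choose a subsequence along which $\mathcal I_N/N\to\iota$ and $\bar m_N$ converges weakly in $L^2$. Its limit $m$ is $\mathcal F_0$-measurable and satisfies
$$E[m\mid\mathcal F_{-1}]=0,\qquad Em^2\le\iota=E[m\,s(U_0)].\tag{A.2}$$

*Step 2: the limit depends on two observations.* The function $h_N$ is invariant under $\tau_1,\dots,\tau_{N-1}$. Fix $j\ge2$. For $i>j$, the shifted $m_{N,i}$ is therefore invariant under $\tau_{-j}$. The other $j+1$ terms contribute $O(N^{-1/2})$ to $\bar m_N$ in $L^2$. Hence $m$ is invariant under $\tau_{-j}$.

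For almost every fixed value of $U_0$, apply Lemma A.1 to the sequence $U_{-1},U_{-2},\dots$. It gives $m=m(U_{-1},U_0)$.

*Step 3: its symmetric part depends on the difference.* For $2\le i\le N$, the variable
$$m_{N,i-1}+m_{N,i}=E[h_N\mid\mathcal F_i]-E[h_N\mid\mathcal F_{i-2}]$$
is invariant under $\tau_{i-1}$. Shifting and averaging as before shows that $m(U_{-2},U_{-1})+m(U_{-1},U_0)$ is invariant under $\tau_{-1}$. That is, for almost all $(u,y,z)$,
$$m(u,u+y)+m(u+y,u+y+z)=m(u,u+z)+m(u+z,u+y+z).$$
Write the same identity at $(u+y,-y,z)$ and add the two. After cancellation,
$$m(u,u+y)+m(u+y,u)=m(u+z,u+y+z)+m(u+y+z,u+z).$$
Thus there is an even function $\chi$ such that, almost everywhere,
$$\tfrac12\{m(u,u')+m(u',u)\}=\chi(u'-u).$$
In particular, $E\chi^2(U_2-U_1)\le Em^2<\infty$.

*Step 4: comparison with $J$.* By (A.2), $\sum_{i=1}^Km(U_{i-1},U_i)$ is a martingale with variance $KEm^2$. By time reversal, $\sum_{i=1}^Km(U_i,U_{i-1})$ has the same variance. Their average is $\sum_{i=1}^K\chi(U_i-U_{i-1})$, so $V(\chi)\le Em^2\le\iota$. Symmetry and (A.2) also give
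$$L(\chi)=E\big[m(U_1,U_2)\{s(U_1)+s(U_2)\}\big]=\iota.$$
Therefore $\iota^2\le JV(\chi)\le J\iota$, and so $\iota\le J$. □

**Proof of Theorem 3.2.** (a) Put $a_i=c_n^{-1/2}w_i$ and fix $N$. Divide $\{1,\dots,n\}$ into consecutive blocks of $N+1$ indices and a remainder. Call a block good if $w_i$ is constant on it. In any other block, each weight equals a weight adjacent to a jump within that block. By **A2** and (5), the sum of $a_i^2$ outside the good blocks tends to zero.

Consider the following experiment. For each good block we observe its first response and the order statistics of its $N$ inner differences. We also observe every response outside the good blocks. The last response of a good block is then known, and its inner differences have equal weights. These data therefore determine $F_n$.

The blocks are independent. By (F1) and (F2), the experiment is LAN in $t$ with information $\mathcal I_N/(N+1)$, since the responses outside the good blocks contribute nothing in the limit. Under $P_{n,t}$ we have $c_n^{-1/2}\theta_n=t$. Apply (F2), let $N\to\infty$, and use Theorem 3.1.

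(b) First let $\chi$ be a nonconstant even $C^2$ score that is nondecreasing on $[0,\infty)$ and constant outside a compact set. Then $L(\chi)>0$. The function
$$\mu(y_1,y_2,u)=E\chi(e^{y_2}U_2-e^{y_1}U_1+u)$$
is Lipschitz in $u$, because $\chi'$ is bounded. It is Lipschitz in $y_2$, because $\chi$ is bounded and $I<\infty$. Moreover $\mu(y,y,0)=b+L(\chi)y+O(y^2)$. Put
$$\Lambda_n(z)=c_n^{-1/2}\sum_iw_i\big\{\chi(D_ie^{-\theta_n-z\sqrt{c_n}})-b\big\},$$
$$Z_n(\chi)=c_n^{-1/2}\sum_iw_i\{\chi(U_{i+1}-U_i)-b\}.$$
Since $\sum_iw_i\eta_i=0$, assumption **A3** gives $E\Lambda_n(z)\to-L(\chi)z$ for fixed $z$. One-dependence, **A3** and bounded convergence give $\operatorname{Var}\{\Lambda_n(z)-Z_n(\chi)\}\to0$. The function $\Lambda_n$ is nonincreasing and $Z_n(\chi)$ is tight. It follows that
$$c_n^{-1/2}(\log\widehat\sigma_\chi-\theta_n)=Z_n(\chi)/L(\chi)+o_p(1).\tag{A.3}$$

By density, choose an even $\psi\in C_c^\infty(\mathbb R)$ with $v'=V(\psi)/L(\psi)^2<v$. Take $c$ such that $(-c,c)$ contains its support. Define
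$$\chi_2(y)=C\{1-(1-y^2/c^2)_+^3\},\qquad \chi_1=\chi_2+\psi-\psi(0).$$
Since $\psi'(y)=O(|y|)$, both scores are of the above type when $C$ is large. Take $\lambda=L(\chi_1)/L(\psi)$, so that $1-\lambda=-L(\chi_2)/L(\psi)$. By (A.3), the statistic in the theorem equals $Z_n(\psi)/L(\psi)+o_p(1)$. By (5) and the central limit theorem for bounded one-dependent variables, $Z_n(\psi)$ tends to $N(0,V(\psi))$. □

**Proof of Theorem 4.1.** (a) Divide the indices into cells of length $r$. Call a cell a wall if it contains only outliers. No finite difference uses observations from both sides of a wall. Cutting after each wall produces i.i.d. cycles with finite mean length $\mu$.

For one cycle, let $X$ consist of its outlier pattern $\pi$ and the vector $\mathbf Z=(Z_1,\dots,Z_\nu)$ of its finite differences. Given $\pi$, this vector is $N(0,e^{2\theta}\Sigma)$. The matrix $\Sigma$ is nonsingular, because the translates of $d$ are linearly independent. The score at $\theta=0$ is $S(X)=\mathbf Z^{\mathsf T}\Sigma^{-1}\mathbf Z-\nu$, and $ES^2=2E\nu<\infty$. With $\kappa=|\mathcal A|$, the renewal–reward theorem gives
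$$E\nu=\mu q^\kappa,\qquad E\sum_{i,j}\Sigma_{ij}^2=\mu\sum_l\rho_l^2q^{2\kappa-o_l}.\tag{A.4}$$

For a group of $K$ cycles, retain only its total length and the order statistics of its pooled finite differences. Let $h_K$ be the score of this statistic, and let $j_K=Eh_K^2$. We claim that
$$\iota:=\limsup_K j_K/K\le\mu/v_\epsilon(d).\tag{A.5}$$

The function $h_K$ is symmetric in $X_1,\dots,X_K$. Put $u_K(X_1)=E[h_K\mid X_1]$, and write
$$E[h_K\mid X_1,X_2]=u_K(X_1)+u_K(X_2)+r_K.$$
The Hoeffding decomposition gives
$$KEu_K^2+\binom K2Er_K^2\le j_K=KE[u_KS]\le KES^2.$$
Thus $r_K\to0$ in $L^2$. Along a suitable subsequence, $u_K$ has a weak limit $u$ with $Eu^2\le\iota=E[uS]$.

Fix the patterns of $X_1$ and $X_2$. Exchanging a finite difference of $X_1$ with one of $X_2$ preserves null sets and leaves $E[h_K\mid X_1,X_2]$ unchanged. It therefore leaves $u(X_1)+u(X_2)$ unchanged.

There is a pattern of positive probability with $\nu=1$, namely the one whose clean indices are exactly $1+\mathcal A$. On that pattern, write $u=\psi(Z_1)$; then $\psi$ is square integrable under the normal law. Taking this pattern for $X_2$, the exchange invariance shows that $u(X)-\sum_i\psi(Z_i)$ does not depend on any $Z_i$. Hence
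$$u(X)=\sum_{i=1}^\nu\psi(Z_i)+c(\pi).$$
Let $\gamma_2$ be the second Hermite coefficient of $\psi$. Conditioning on $\pi$ and using orthogonality of different Hermite degrees,
$$\iota=\sqrt2\,\gamma_2E\nu,\qquad \iota\ge Eu^2\ge\gamma_2^2\,E\sum_{i,j}\Sigma_{ij}^2.$$
Together with (A.4), this proves (A.5).

Now fix $\eta\in(0,1)$. Observe the pooled statistics of the first $\lfloor(1-\eta)N/(K\mu)\rfloor$ groups, and the full $X$ for each of the next $\lceil2\eta N/\mu\rceil$ cycles. These data determine the unordered $D_1,\dots,D_N$, except on an event whose probability is free of $\theta$ and tends to zero. For $\theta=t/\sqrt N$, the experiment is LAN with information
$$(1-\eta)\frac{j_K}{K\mu}+\frac{2\eta\,ES^2}{\mu}.$$
Apply (F2), let $\eta\to0$, and use (A.5). This proves the lower bound.

For equality, let $\xi_i$ indicate that $D_i$ is finite. At $\theta=0$, the variables $\xi_i(D_i^2-1)$, taken as zero when $\xi_i=0$, are centered and $r$-dependent. Their long-run variance is $2\sum_l\rho_l^2q^{2\kappa-o_l}$, while $N^{-1}\sum_i\xi_i\to q^\kappa$. The delta method gives the limit $N(0,v_\epsilon(d))$, and equivariance extends it to all $\theta$.

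(b) Note that $\sum_{l\ne0}\rho_l=-1$. Every sequence with $\kappa=2$ has
$$2v_\epsilon(d)=v^*:=q^{-2}+\frac1{2q}.$$

If $\kappa\ge4$, then $2v_\epsilon(d)>q^{-4}$. The inequality $q^{-4}\ge v^*$ is equivalent to $q^3+2q^2\le2$.

If $\kappa=3$, the constraints on $d$ imply $\sum d_k^4=1/2$. When $\mathcal A$ is not an arithmetic progression, its lags are distinct, and
$$2v_\epsilon(d)=q^{-3}+q^{-1}\Big(1-\sum_kd_k^4\Big)>v^*.$$
Otherwise we may take $\mathcal A=\{0,1,2\}$. Since $\rho_1+\rho_2=-1/2$,
$$2v_\epsilon(d)=q^{-3}+\frac{2\rho_1^2}{q^2}+\frac{2\rho_2^2}{q}\ge q^{-3}+\frac1{2q(1+q)}.$$
Equality holds at $\rho_2=-1/\{2(1+q)\}$. This value is attainable, because $\rho_2=d_0d_2$ takes every value in $(-1/2,0)$. The minimum is at least $v^*$ exactly when $q^3+2q^2\le2$. This proves both directions. □

**Proof of Theorem 4.2.** Rescale $d$ and $\chi$ so that the numbers $p_k=|d_k|$ sum to one. Then $D_1$ is standard Cauchy, and $p_k\le1/2$ because $\sum d_k=0$. By centering and density, it suffices to treat finite sums $\chi=\sum_\nu\alpha_\nu e_{t_\nu}$.

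The Hoeffding component of $e_t(\sum_kd_kU_k)$ at site $k$ is $e_{p_kt}$. Its component at the pair $(k,k+j)$ is $e_{p_kt}\otimes e_{p_{k+j}t}$, plus a term that is odd in each variable and hence orthogonal to all such products. Put
$$A=\sum_{\nu,k}\alpha_\nu I_{[0,p_kt_\nu]},\qquad Q_t=\Big(\sum_kI_{[0,p_kt]\times[0,p_{k+j}t]}\Big)_{j\ge1},\qquad B=\sum_\nu\alpha_\nu Q_{t_\nu}.$$
Here $Q_t$ and $B$ belong to $\bigoplus_{j\ge1}L^2(\mathbb R_+^2)$, with Lebesgue measure.

Sum the components over translates, and discard the odd terms and all components of order greater than two. Applying (4), and bounding the weight below by one in the pair terms, we get
$$V_d\ge\int_0^\infty A(y)^2e^{2y}dy+\|B\|^2,\qquad L_d=-\int_0^\infty A(y)\,dy.\tag{A.6}$$

Define
$$R(t)=\langle Q_t,Q_1\rangle=\sum_{j\ge1}\sum_{k,l}\min(p_kt,p_l)\min(p_{k+j}t,p_{l+j}),\qquad\beta=R(1).$$
The terms with $k=l$ give $\beta\ge(1-\sum p_k^2)/2\ge1/4$. By scaling, $\langle Q_t,Q_y\rangle=y^2R(t/y)$. Hence $\|Q_t\|=t\sqrt\beta$ and $R(t)\le\beta t$. Also, $R$ is nondecreasing and $R(t)/t^2$ is nonincreasing. Therefore, with $u=R'/\beta$,
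$$0\le u\le2\ \text{ a.e.},\qquad R(t)\ge\beta\min(t,1)^2.$$
Integration by parts then gives
$$\int_0^\infty u(y)e^{-2y}dy\ge\frac{1-3e^{-2}}2>0.29.\tag{A.7}$$

The two terms in (A.6) are linked by the identity
$$\int_0^\infty AR'=\sum_{\nu,k}\alpha_\nu R(p_kt_\nu)=\sum_{k:p_k>0}p_k^2\,\langle B,Q_{1/p_k}\rangle.$$
Its absolute value is at most $\sqrt\beta\,\|B\|$, so $|\int Au|\le2\|B\|$. For $0<\lambda<1$, it follows that
$$|L_d|\le\Big|\int_0^\infty A(1-\lambda u)\Big|+2\lambda\|B\|.$$
By the Cauchy–Schwarz inequality, (A.6), (A.7) and $u^2\le2u$,
$$L_d^2\le V_d\Big\{\int_0^\infty(1-\lambda u)^2e^{-2y}dy+4\lambda^2\Big\}\le V_d\Big\{\frac12-0.58\,\lambda(1-\lambda)+4\lambda^2\Big\}.$$
At $\lambda=1/16$, the last bracket is less than $0.485=0.97\,I$. □
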